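\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kde}{\textnormal{\textsc{kde}}}
\newcommand{\disc}{\mathsf{disc}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\GS}{\mathsf{GS}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}

\title{Asymptotically Exact Coreset Sizes for Kernel Density Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor $1+o(1)$, how many points of a high-dimensional set must be kept in the worst case so that its kernel density estimate changes by at most $\eps$ everywhere. For the Gaussian kernel in $\R^d$ the answer is
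\[
\frac{1}{e^2\eps^2+1/d}\ \text{ if } d\ge \frac{1}{e^2\eps^2},
\qquad\text{and}\qquad
\frac{\sqrt d}{2e\eps}\ \text{ if } \eps^{-2/3}\ln^5\frac1\eps\le d\le \frac{1}{e^2\eps^2}.
\]
The same formulas hold for the Laplace kernel with $2e$ in place of $e$. More generally they hold, with an explicit constant, for every continuous decaying radial kernel that is positive definite in all dimensions. The coresets are unweighted subsets, they are found in polynomial time, and nothing is assumed about the diameter of the data.

For the Gaussian kernel this lowers the dimension-free bound $2/\eps^2$ of Phillips and Tai to its exact value $(e^{-2}+o(1))/\eps^2$, which no approximation of the kernel mean can reach. In the second range it removes the factor $\sqrt{\log(1/\eps)}$ from the best general upper bound and identifies the leading constant. We also find the exact dimension-free size for smooth radial kernels that are not positive definite.
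\end{abstract}

\section{Introduction}

A kernel density estimate~\cite{Par62} turns a finite set $P\subset\R^d$ into a function by averaging one bump per point. Both the space it occupies and the time needed to evaluate it directly grow with $|P|$. One therefore looks for a small subset of $P$ that defines nearly the same function.

Phillips and Tai~\cite{PT18} showed that $2/\eps^2$ points suffice for uniform error $\eps$ in any dimension, and that $\Omega(1/\eps^2)$ points can be necessary. Later work used discrepancy theory to do better when $d<1/\eps^2$. In this paper we ask for the optimal size itself, including its leading constant. Once $d$ is slightly larger than $\eps^{-2/3}$, this size has a closed form in which the kernel appears through a single number.

\paragraph{Formal definitions.}
We consider radial kernels $K(x,p)=g(\norm{x-p}^2)$ with $g(0)=1$, and write $\kde_P(x)=\frac1{|P|}\sum_{p\in P}K(x,p)$. A nonempty subset $Q\subset P$ is an \emph{$\eps$-kernel coreset} if
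\[
\norm{\kde_P-\kde_Q}_\infty=\sup_{x\in\R^d}|\kde_P(x)-\kde_Q(x)|\le\eps .
\]
Let $\size_K(\eps,d)$ be the least $k$ such that every finite $P\subset\R^d$ has an $\eps$-kernel coreset of at most $k$ points.

We call $K$ a \emph{Schoenberg kernel} if $g(s)=\int e^{-ts}\,d\nu(t)$ for a probability measure $\nu$ on $(0,\infty)$. These are exactly the continuous radial kernels that vanish at infinity and are positive definite in every dimension~\cite{Sch38}. The Gaussian, Laplace, Mat\'ern and rational quadratic kernels are examples. The \emph{steepness} of $K$ is
\[
\gamma=\sup_{s>0}\ s\,|g'(s)| .
\]
It does not depend on the bandwidth, and $0<\gamma\le1/e$ for Schoenberg kernels. It equals $1/e$ for the Gaussian kernel $g(s)=e^{-s}$, $1/(2e)$ for the Laplace kernel $g(s)=e^{-\sqrt s}$, and $1/4$ for the Cauchy kernel $g(s)=1/(1+s)$.

\paragraph{Limits of the kernel mean.}
A positive definite kernel has a feature map $\phi$ with $K(x,p)=\langle\phi(x),\phi(p)\rangle$. The kernel mean $\hat\mu_P$ is the average of $\phi$ over $P$, and $\norm{\kde_P-\kde_Q}_\infty\le\norm{\hat\mu_P-\hat\mu_Q}$. A uniformly random $k$-subset has $\E\norm{\hat\mu_P-\hat\mu_Q}^2\le1/k$, so $\lceil1/\eps^2\rceil$ points suffice. This argument cannot give more. If $P$ consists of $n$ distant points, then $\norm{\hat\mu_P-\hat\mu_Q}^2$ is arbitrarily close to $1/k-1/n$ for every $k$-subset $Q$.

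\subsection{Known Results on KDE Coresets}

Table~\ref{tbl} lists the bounds closest to ours.

\begin{table}[t]
\centering\small
\begin{tabular}{|r|c|l|}
\hline
Paper & Coreset Size & Restrictions\\ \hline
Phillips and Tai~\cite{PT18} & $2/\eps^2$ & characteristic kernels\\
folklore (see above) & $\lceil1/\eps^2\rceil$ & positive definite\\ \hline
Phillips and Tai~\cite{PT18} & $O(\eps^{-1}\log^{d-1/2}(1/\eps))$ & Gaussian, constant $d$\\
Tai~\cite{Tai22} & $O(1/\eps)$ & Gaussian, constant $d$\\
Phillips and Tai~\cite{PT20} & $O(\eps^{-1}\sqrt{d\log(1/\eps)})$ & positive definite, Lipschitz, decaying\\
Karnin and Liberty~\cite{KL19} & $O(\sqrt d/\eps)$ & analytic, bounded domain\\
Bozzai and Rothvoss~\cite{BR23} & $O(\eps^{-1}\sqrt{d\log\log(1/\eps)})$ & Gaussian or Laplace, bounded data\\ \hline
Phillips and Tai~\cite{PT18,PT20} & $\Omega(\min\{\sqrt d/\eps,1/\eps^2\})$ & radial, somewhere steep\\ \hline
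\textbf{New, tight} & $(1+o(1))/(\eps^2/\gamma^2+1/d)$ & Schoenberg, $d\ge\gamma^2/\eps^2$\\
\textbf{New, tight} & $(1+o(1))\,\gamma\sqrt d/(2\eps)$ & Schoenberg, $\eps^{-2/3}\ln^5\frac1\eps\le d\le\gamma^2/\eps^2$\\
\textbf{New, tight} & $(1+o(1))\,\gamma^2/\eps^2$ & $C^1$, compact support, $d$ unrestricted\\ \hline
\end{tabular}
\caption{Worst-case sizes of $\eps$-kernel coresets. The new bounds are matched from below up to a factor $1+o(1)$ as $\eps\to0$.}\label{tbl}
\end{table}

\paragraph{Sampling and iterative approaches.}
Size $O(1/\eps^2)$ is achieved by random sampling~\cite{LMST15}, and by kernel herding~\cite{CWS10} as analyzed in~\cite{LLB15,PT18}. These arguments go through the kernel mean. For approximating a point of a Euclidean convex hull, Tinarrage~\cite{Tin26} recently found the optimal dimension-dependent constant in the approximate Carath\'eodory theorem. That result concerns Euclidean error, so it is subject to the same limit.

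\paragraph{Halving approaches.}
Phillips~\cite{Phi13} built coresets from colorings of low kernel discrepancy. For Gaussian kernels, \cite{PT18} reduced this discrepancy to that of rectangles, and Tai~\cite{Tai22} reached size $O(1/\eps)$ with a constant exponential in $d$. For large $d$ and unrestricted data, the best published bound we know of is $O(\eps^{-1}\sqrt{d\log(1/\eps)})$~\cite{PT20}. Its logarithmic factor was removed or reduced under boundedness assumptions~\cite{KL19,BR23}. The question whether $O(\sqrt d/\eps)$ holds without them is restated in~\cite{Coh26}.

\paragraph{Lower bounds.}
Distant points force size $\lceil1/\eps\rceil-1$~\cite{Phi13}. The bound $\Omega(1/\eps^2)$ of~\cite{PT18} uses the vertices of a regular simplex, and \cite{PT20} extends it to $\Omega(\sqrt d/\eps)$ for $d\le1/\eps^2$. The constants do not match those of the upper bounds.

\subsection{Our Results}

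Define
\[
N(\eps,d)=
\begin{cases}
\dfrac{1}{\eps^2/\gamma^2+1/d} & \text{if } d\ge\gamma^2/\eps^2,\\[3mm]
\dfrac{\gamma\sqrt d}{2\eps} & \text{if } d\le\gamma^2/\eps^2.
\end{cases}
\]

\begin{theorem}\label{thm:main}
For every Schoenberg kernel, $\size_K(\eps,d)=(1+o(1))\,N(\eps,d)$ as $\eps\to0$, uniformly over all $d\ge\eps^{-2/3}\ln^5(1/\eps)$.
\end{theorem}

First, in Sections~\ref{sec:split} and~\ref{sec:alg}, we prove the upper bound, with an explicit error term and a polynomial-time algorithm (Theorem~\ref{thm:upper}). Second, in Section~\ref{sec:nonpd}, we show that the dimension-free bound $(1+o(1))\gamma^2/\eps^2$ also holds for smooth kernels that are not positive definite. Third, in Section~\ref{sec:LB}, we prove the matching lower bounds. For Schoenberg kernels, $\size_K(\eps,d)\ge N(\eps,d)$ for all $\eps$ and $d$, with no error term. We also show that weights do not improve the leading constant in Theorem~\ref{thm:main} when $d\ge\gamma^2/\eps^2$ or $d=o(1/\eps^2)$.

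Some restriction on $d$ is needed, since $N(\eps,d)<1/\eps$ for $d<4/\gamma^2$. We do not know whether the exponent $2/3$ is the right one, and we claim no new upper bound in constant dimension.

\paragraph{Techniques and their sources.}
We choose a subspace $U$ adapted to $P$ and write the kernel as a sum of three terms. The first depends on few parameters of the query. The second is linear in the direction of the query orthogonal to $U$. The third is a small remainder. Only the linear term contributes to the leading constant, and a two-stage rounding gives it the variance that a simplex forces.

Dropping inner products orthogonal to a subspace is familiar from clustering coresets~\cite{SW18,BCPSS24}. The remainder is bounded by chaining in the style of~\cite{RV08}, with a perceptron covering as in~\cite{Zha02}. The rounding combines the Gram--Schmidt walk~\cite{BDGL19} with the bit-by-bit method of~\cite{LSV86}. The sharp analysis of the walk, and the device of mixing its Gram matrix with the identity, are from~\cite{HSSZ24}. Balancing kernel feature vectors follows~\cite{PT20}, and we control a random variance by the method of mixtures, as in~\cite{APS11}.

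\section{Splitting the Kernel along a Subspace}\label{sec:split}

In this section and the next, $K$ is a Schoenberg kernel and $P\subset\R^d$ has $n\ge3$ points. The letter $C$ denotes absolute constants. A random vector $\xi$ with finitely many values is \emph{subgaussian} if $\E e^{\langle w,\xi\rangle}\le e^{\norm w^2/2}$ for all $w$. Such a vector satisfies $\E\langle w,\xi\rangle^2\le\norm w^2$ and, for a finite set $F$,
\begin{equation}\label{eq:max}
\E\max_{w\in F}|\langle w,\xi\rangle|\le\sqrt{2\ln(2|F|)}\,\max_{w\in F}\norm w .
\end{equation}

Fix a linear subspace $U\subset\R^d$. Write $x=u_x+v_x$ with $u_x\in U$ and $v_x\perp U$. Let $\hat v_x=v_x/\norm{v_x}$, with $\hat v_x=0$ if $v_x=0$. For a pair $(x,p)$ put
\[
D=\norm{x-p}^2,\qquad
S=\norm{u_x-u_p}^2+\norm{v_x}^2+\norm{v_p}^2,\qquad
\tau=1-\frac DS=\frac{2\langle v_x,v_p\rangle}{S},
\]
with $\tau=0$ if $S=0$. Then $|\tau|\le1$ and $0\le D\le2S$. Define
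\begin{align*}
K_0(x,p)&=\int e^{-tS}\,d\nu(t)=g(S), &
\kappa(x,p)&=\int 2t\norm{v_x}\norm{v_p}\,e^{-tS}\,d\nu(t),\\
K_1(x,p)&=\kappa(x,p)\langle\hat v_x,\hat v_p\rangle, &
R(x,p)&=\int G(tD,tS)\,d\nu(t),
\end{align*}
where $G(D,S)=e^{-D}-e^{-S}-(S-D)e^{-S}$. Since $S-D=2\langle v_x,v_p\rangle$, we have
\[
K=K_0+K_1+R .
\]
Let $h(s)=\int tse^{-ts}d\nu(t)$, which equals $s|g'(s)|$ for $s>0$. If $S>0$, then $\kappa=\omega\,h(S)$ with $\omega=2\norm{v_x}\norm{v_p}/S\in[0,1]$. If $S=0$, then $\kappa=0$. Hence $0\le\kappa\le\gamma$.

Let $A_x$ be the $d\times n$ matrix with columns $\kappa(x,p)\hat v_p$, so that $\sum_p\xi_pK_1(x,p)=\langle\hat v_x,A_x\xi\rangle$. Define the $n\times n$ matrices
\[
\Gamma_0=\Big(\tfrac12(1+K_0(p,q))\Big)_{p,q\in P},\qquad
\Gamma_1=\Big(K_1(p,q)/\gamma\Big)_{p,q\in P}.
\]

\begin{lemma}\label{lem:dom}
The matrices $\Gamma_0$ and $\Gamma_1$ are positive semidefinite, with diagonal entries at most $1$. For every $x\in\R^d$ we have $A_x^TA_x\preceq\gamma^2\Gamma_1$, and $ww^T\preceq2\Gamma_0$ for both $w=\one$ and $w=(K_0(x,p))_{p\in P}$.
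\end{lemma}

\begin{proof}
We have $e^{-tS}=e^{-t\norm{v_x}^2}e^{-t\norm{v_p}^2}e^{-t\norm{u_x-u_p}^2}$. So $K_0$ and $\kappa$ are positive semidefinite kernels on $\R^d$, with diagonals at most $1$ and $\gamma$. Write $\kappa(x,p)=\langle\psi(x),\psi(p)\rangle$. Then $K_1$ has the feature map $\psi(x)\otimes\hat v_x$, which gives the first claim. For a unit vector $\theta$ and $c\in\R^P$,
\[
\langle\theta,A_xc\rangle^2=\Big\langle\psi(x)\otimes\theta,\ \sum_pc_p\,\psi(p)\otimes\hat v_p\Big\rangle^2\le\gamma\cdot\gamma\,c^T\Gamma_1c .
\]
In the same way $(\sum_pc_pK_0(x,p))^2\le\sum_{p,q}c_pc_qK_0(p,q)$. Both this quantity and $\langle\one,c\rangle^2$ are at most $2c^T\Gamma_0c$.
\end{proof}

The functions $K_0$ and $\kappa$ see only $u_x$ and $\norm{v_x}$, so few queries represent them.

\begin{lemma}\label{lem:net}
There is a set $Y\subset\R^d$ with $\ln|Y|\le C(\dim U+2)\ln n$ such that every $x\in\R^d$ has a $y\in Y$ with $|K_0(x,p)-K_0(y,p)|\le1/n$ and $|\kappa(x,p)-\kappa(y,p)|\le2/n$ for all $p\in P$.
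\end{lemma}

\begin{proof}
The functions $g$ and $h$ are continuous on $[0,\infty)$ and have total variation at most $1$. So $O(n)$ values $s_j$, including $0$, cut $[0,\infty)$ into intervals on which both vary by at most $1/n$. Consider the signs of
\[
S(x,p)-s_j\qquad\text{and}\qquad 2\norm{v_x}\norm{v_p}-\tfrac in\,S(x,p)\quad(0\le i\le n),
\]
over all $p\in P$. They determine whether $S=0$, and otherwise they determine $g(S)$, $h(S)$ and $\omega$ to within $1/n$. Since $S=\norm x^2+\norm p^2-2\langle u_x,u_p\rangle$, these are $O(n^2)$ affine functions of $(u_x,\norm{v_x},\norm x^2)$. Any $\ell$ affine functions on $\R^r$ have at most $(2\ell+1)^r$ sign patterns, zeros included. Take one query for each pattern that occurs.
\end{proof}

Next we choose $U$ so that, for every query, $\tau$ is small at most data points. The choice involves neither a bandwidth nor a diameter.

\begin{lemma}\label{lem:subspace}
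For every integer $1\le\lambda<n$ one can compute a subspace $U$ with $\dim U\le2n/\lambda$ such that $\sum_{p\in P}\tau(x,p)^2\le129\lambda$ for all $x\in\R^d$.
\end{lemma}

\begin{proof}
Let $r_p>0$ be the least radius for which the closed ball $B(p,r_p)$ contains at least $\lambda+1$ points of $P$. Scan these balls by increasing radius, and keep a ball if it is disjoint from all those kept earlier. At most $n/\lambda$ balls are kept, and each $p$ has a kept center $c(p)$ with $\norm{p-c(p)}\le2r_p$. Put $w_p=(p-c(p))/(2r_p)$. The matrix $\sum_pw_pw_p^T$ has trace at most $n$, so at most $n/\lambda$ of its eigenvalues exceed $\lambda$. Let $U$ be spanned by the corresponding eigenvectors and the kept centers. Then for every $x$,
\[
\sum_p\langle\hat v_x,w_p\rangle^2\le\lambda
\qquad\text{and}\qquad
\langle v_x,v_p\rangle=2r_p\langle v_x,w_p\rangle .
\]
The $\lambda$ points nearest to $x$, with ties broken arbitrarily, contribute at most $\lambda$ to $\sum_p\tau^2$. For any other $p$, the ball $B(p,2\sqrt D)$ contains these points and $p$. Hence $r_p\le2\sqrt D\le2\sqrt{2S}$. Together with $\norm{v_x}\le\sqrt S$ this gives
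\[
|\tau(x,p)|=\frac{4r_p\norm{v_x}}{S}\,|\langle\hat v_x,w_p\rangle|\le8\sqrt2\,|\langle\hat v_x,w_p\rangle| .
\]
So the other points contribute at most $128\lambda$.
\end{proof}

To bound the remainder we need a covering whose size is independent of the dimension.

\begin{lemma}\label{lem:cover}
Let $p_1,\dots,p_n$ lie in a Euclidean space, and let $L\ge1$ and $0<\eta\le1$. The space can be partitioned into at most $\exp(CL^2\eta^{-2}\ln n)$ classes, on each of which every function $x\mapsto\min\{\norm{x-p_i}^2,L\}$ varies by at most $\eta$.
\end{lemma}

\begin{proof}
The queries at distance more than $\sqrt L$ from every $p_i$ form one class. For any other $x$, record a data point within distance $\sqrt L$ and take it as the origin. A point with $\norm{p_i}>2\sqrt L$ then has truncated value $L$, so we consider only the other points.

Start from $x'=0$. While some $q\in\{\pm p_i\}$ has $\langle x-x',q\rangle>\eta/8$, add $\eta q/(32L)$ to $x'$. Each step lowers $\norm{x-x'}^2$ by at least $\eta^2/(256L)$. So there are at most $256L^2/\eta^2$ steps, and at most $(2n+1)^{256L^2/\eta^2}$ outcomes $x'$. Record $x'$, and record $\norm x^2\in[0,L]$ to within $\eta/2$. Among queries with the same record, $\norm x^2-2\langle x,p_i\rangle+\norm{p_i}^2$ varies by at most $\eta$.
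\end{proof}

\begin{lemma}\label{lem:rem}
If $U$ is given by Lemma~\ref{lem:subspace} and $\xi\in\R^P$ is subgaussian, then
\[
\E\sup_{x\in\R^d}\Big|\sum_{p}\xi_pR(x,p)\Big|\le C\sqrt\lambda\,\ln^{5/2}n .
\]
\end{lemma}

\begin{proof}
By the triangle inequality it suffices to prove the bound with $G(tD,tS)$ in place of $R$, for each fixed $t$. Scaling all points by $\sqrt t$ does not change $\tau$, so we take $t=1$.

On the cone $0\le D\le2S$ we have $|\partial_SG|=|\tau|Se^{-S}\le|\tau|$ and $|\partial_DG|=|e^{-S}-e^{-D}|\le2|\tau|$. The second bound is trivial if $|\tau|\ge1/2$. Otherwise $D\ge S/2$, and $|e^{-S}-e^{-D}|\le|\tau|Se^{-S/2}\le|\tau|$. The same estimates give $|G|\le3|\tau|$. Along a segment in the cone, $\tau$ is a ratio of affine functions and so is monotone. Therefore
\begin{equation}\label{eq:lip}
|G(D,S)-G(D',S')|\le3(|\tau|+|\tau'|)\max\{|D-D'|,|S-S'|\}.
\end{equation}

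Put $L=4\ln n$, $\bar D=\min\{D,L\}$ and $\bar S=\min\{S,L\}$. The ratio $\bar D/\bar S$ lies between $D/S$ and $1$, so truncation does not increase $|\tau|$. It changes each of the first two terms of $G$ by at most $e^{-L}$. It changes the third term only if $\bar S\ge L/2$, and then both of its values are at most $\sup_{s\ge L/2}se^{-s}\le1/n$ in absolute value. Thus $G$ changes by at most $4/n$, which changes the expectation by at most $4$. It remains to bound $\E\sup_x|\langle\xi,\rho_x\rangle|$, where $\rho_x=(G(\bar D(x,p),\bar S(x,p)))_{p\in P}$.

Note that $S$ is also a squared distance, namely between $(u_x,\norm{v_x},0)$ and $(u_p,0,\norm{v_p})$. For $0\le i\le J=\lceil\log_2n\rceil$, apply Lemma~\ref{lem:cover} with $\eta=2^{-i}$ to both $D$ and $S$. The common refinement has at most $\exp(C4^i\ln^3n)$ classes. Fix a representative in each class, and let $x_i$ be the representative of $x$. By \eqref{eq:lip} and Lemma~\ref{lem:subspace},
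\[
\norm{\rho_{x_0}}\le C\sqrt\lambda,\qquad
\norm{\rho_{x_i}-\rho_{x_{i-1}}}\le C2^{-i}\sqrt\lambda,\qquad
\norm{\rho_x-\rho_{x_J}}\le C\sqrt\lambda/n .
\]
Write $\rho_x$ as the telescoping sum of these vectors. By \eqref{eq:max}, each of the $J+1$ levels contributes at most $C\sqrt\lambda\ln^{3/2}n$. The last difference contributes at most $C\sqrt\lambda\,\E\norm\xi/n\le C$.
\end{proof}

\section{Analysis of a Rounding Algorithm for $\eps$-Kernel Coresets}\label{sec:alg}

We use the Gram--Schmidt walk~\cite{BDGL19} with the sharp constant of Harshaw, S\"avje, Spielman and Zhang~\cite[Theorem~4$^*$ in Supplement~A; see also Section~13.1]{HSSZ24}. Given a matrix $B$ whose columns have norm at most $1$ and a starting point $a\in[-1,1]^n$, the walk returns in polynomial time a random $\chi\in\{-1,1\}^n$ with
\[
\E\exp\langle v,B(\chi-a)\rangle\le\exp(\norm v^2/2)\qquad\text{for all }v .
\]
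For a positive definite $\Gamma$ with diagonal entries at most $1$, let $\GS(\Gamma,a)$ be the output for $B=\Gamma^{1/2}$. It satisfies
\begin{equation}\label{eq:gs}
\E\exp\langle w,\chi-a\rangle\le\exp(w^T\Gamma^{-1}w/2)\qquad\text{for all }w .
\end{equation}

Our algorithm starts with weight $k/n$ on every point. It first rounds the weights to $\{0,\beta\}$, giving priority to the linear term $K_1$. This costs variance $\beta^2d/4$, in units of $\gamma^2$. It then rounds them to $\{0,1\}$ almost independently, which costs $(1-\beta)k$. The best total is
\[
V(k,d)=\min_{0\le\beta\le1}\Big\{\frac{\beta^2d}4+(1-\beta)k\Big\}=
\begin{cases}k(1-k/d)&\text{if }k\le d/2,\\ d/4&\text{if }k\ge d/2.\end{cases}
\]
Note that $V$ is nondecreasing in $d$, that $V(k,d)/k$ is nonincreasing in $k$, and that $N=N(\eps,d)$ solves $\gamma\sqrt{V(N,d)}=\eps N$.

\begin{algorithm}
\caption{Two-stage rounding, with input $P$, an integer $1\le k\le n$, and $0<\delta\le1/4$}\label{alg}
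\begin{algorithmic}
\STATE Compute $U$ by Lemma~\ref{lem:subspace} with $\lambda=\lceil\sqrt n/\ln^2n\rceil$.
\STATE $\Gamma^{\mathrm a}\leftarrow(1-2\delta)\Gamma_1+\delta\Gamma_0+\delta I$; \quad $\Gamma^{\mathrm b}\leftarrow\delta\Gamma_1+\delta\Gamma_0+(1-2\delta)I$.
\STATE $d'\leftarrow\min\{d,n\}$; \ $J\leftarrow\lceil\log_2n\rceil$; \ $\beta\leftarrow\min\{1,2k/d'\}$, rounded up to a multiple of $2^{-J}$.
\STATE (Step $0$) \ $\sigma_0\leftarrow\beta/2$; \ $\chi\leftarrow\GS\big(\Gamma^{\mathrm a},(\tfrac{2k}{\beta n}-1)\one\big)$; \ $z\leftarrow\sigma_0(\one+\chi)$.
\FOR{$j=1,\dots,J$}
\STATE $\sigma_j\leftarrow2^{j-1-J}$; \ $P_j\leftarrow\{p: z_p\text{ is an odd multiple of }\sigma_j\}$.
\STATE $\chi\leftarrow\GS(\Gamma^{\mathrm b}|_{P_j\times P_j},0)$; \ $z_p\leftarrow z_p+\sigma_j\chi_p$ for all $p\in P_j$.
\ENDFOR
\STATE $Q\leftarrow\{p:z_p=1\}$; add or delete arbitrary points until $|Q|=k$.
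\STATE \textbf{return} $Q$.
\end{algorithmic}
\end{algorithm}

Step $0$ is well defined because $\beta\ge k/n$. After step $j\ge1$ all weights are multiples of $2\sigma_j$ in $[0,1]$, so the final $z$ lies in $\{0,1\}^P$. Running times count real arithmetic, eigendecompositions, and evaluations of $g$ and $g'$.

\begin{theorem}\label{thm:round}
Algorithm~\ref{alg} returns a subset $Q$ of size $k$ with
\[
k\,\norm{\kde_P-\kde_Q}_\infty\le(1+3\delta)\,\gamma\sqrt{V(k,d')}+\mathcal E,
\]
where $\mathcal E\ge0$ is a random variable with $\E\,\mathcal E\le C\delta^{-1}n^{1/4}\ln^{3/2}n$.
\end{theorem}

\begin{proof}
Let $\Delta_j$ be the change of $z$ in step $j$, starting from $\frac kn\one$, and let $\xi=\sum_{j\ge0}\Delta_j=z-\frac kn\one$. The final adjustment involves $|\langle\one,\xi\rangle|$ points. Take $Y$ from Lemma~\ref{lem:net}, so that $\ln|Y|\le C\sqrt n\ln^3n$. Since $|\xi_p|\le1$,
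\begin{equation}\label{eq:split}
k\norm{\kde_P-\kde_Q}_\infty\le3+|\langle\one,\xi\rangle|+\max_{y\in Y}\Big|\sum_p\xi_pK_0(y,p)\Big|+\sup_x\Big|\sum_p\xi_pR(x,p)\Big|+\max_{y\in Y}\norm{A_y\xi}.
\end{equation}

\emph{An exponential inequality.}
Let $H_0=(\Gamma^{\mathrm a})^{-1}$. For $j\ge1$, let $H_j$ be the inverse of $\Gamma^{\mathrm b}|_{P_j\times P_j}$, padded with zeros. Then $w^TH_jw$ is the maximum of $2\langle w,c\rangle-c^T\Gamma^{\mathrm b}c$ over all $c$ supported on $P_j$, so $H_j\preceq(\Gamma^{\mathrm b})^{-1}$. Put $M=I+\Gamma_0+\Gamma_1$ and $H=\sum_{j\ge0}\sigma_j^2H_j$. Both $\Gamma^{\mathrm a}$ and $\Gamma^{\mathrm b}$ dominate $\delta M$, and $\sum_j\sigma_j^2\le1$. Hence
\begin{equation}\label{eq:H}
H_j\preceq(\delta M)^{-1}\qquad\text{and}\qquad H\preceq(\delta M)^{-1}.
\end{equation}
The matrix $H_j$ is determined before step $j$. By \eqref{eq:gs}, the conditional expectation of $\exp(\langle w,\Delta_j\rangle-\sigma_j^2w^TH_jw/2)$ given the earlier steps is at most $1$. So for every fixed $w$,
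\begin{equation}\label{eq:super}
\E\exp\big(\langle w,\xi\rangle-w^THw/2\big)\le1 .
\end{equation}

\emph{The lower-order terms.}
By \eqref{eq:H} and \eqref{eq:super}, both $(\delta M)^{1/2}\xi$ and $\sqrt\delta\,\xi$ are subgaussian. By Lemma~\ref{lem:dom}, the vectors $w=\one$ and $w=(K_0(y,p))_p$ satisfy $w^TM^{-1}w\le2$. So \eqref{eq:max} bounds the expectations of the second and third terms in \eqref{eq:split} by $C\sqrt{\ln(2|Y|)/\delta}$. Lemma~\ref{lem:rem} bounds that of the fourth term by $C\sqrt{\lambda/\delta}\,\ln^{5/2}n$. Since $\lambda\le C\sqrt n/\ln^2n$, all of these are at most $C\delta^{-1/2}n^{1/4}\ln^{3/2}n$.

\emph{The variance of the linear term.}
Let $\Sigma_y=A_yHA_y^T$. Lemma~\ref{lem:dom} and \eqref{eq:H} give $\Sigma_y\preceq\delta^{-1}I$. We bound its trace one step at a time. Since $A_y^TA_y\preceq\frac{\gamma^2}{1-2\delta}\Gamma^{\mathrm a}$, the matrix $A_yH_0A_y^T$ has norm at most $\frac{\gamma^2}{1-2\delta}$, and its rank is at most $d'$. For $j\ge1$ we use that $\Gamma^{\mathrm b}\succeq(1-2\delta)I$ and that the columns of $A_y$ have norm at most $\gamma$. This gives $\tr(A_yH_jA_y^T)\le\frac{\gamma^2}{1-2\delta}|P_j|$. As $\sigma_j^2|P_j|=\norm{\Delta_j}^2$, we obtain for all $y$
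\begin{equation}\label{eq:trace}
\tr\Sigma_y\le T:=\frac{\gamma^2}{1-2\delta}\Big(\frac{\beta^2d'}4+W\Big),\qquad\text{where } W=\sum_{j\ge1}\norm{\Delta_j}^2 .
\end{equation}

To evaluate $W$, follow the potential $\sum_pz_p(1-z_p)$. After step $0$ it equals $(1-\beta)(k+\langle\one,\Delta_0\rangle)$. Step $j\ge1$ changes it by $\langle\one-2z,\Delta_j\rangle-\norm{\Delta_j}^2$, where $z$ is the vector before the step. At the end it is $0$. Therefore
\[
W':=W-(1-\beta)k=\sum_{j\ge0}\langle c_j,\Delta_j\rangle,
\]
where $c_j\in[-1,1]^P$ is determined before step $j$. By \eqref{eq:gs} and \eqref{eq:H} we have $\E\langle c_j,\Delta_j\rangle^2\le\sigma_j^2n/\delta$. Since $\sum_j\sigma_j\le2$, it follows that $\E|W'|\le2\sqrt{n/\delta}$. Rounding $\beta$ raises $\beta^2d'/4+(1-\beta)k$ above its minimum by at most $d'4^{-J}/4\le1$. So
\[
T\le\frac{\gamma^2}{1-2\delta}\big(V(k,d')+1+|W'|\big).
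\]

\emph{The maximum of the linear term.}
Let $Z_y=A_y\xi$. Apply \eqref{eq:super} with $w=A_y^T\zeta$, and average over an independent Gaussian vector $\zeta$ with mean $0$ and covariance $\delta^2I$. This gives
\[
1\ge\E\,\frac{\exp\big(\frac{\delta^2}2Z_y^T(I+\delta^2\Sigma_y)^{-1}Z_y\big)}{\det(I+\delta^2\Sigma_y)^{1/2}}
\ge\E\exp\Big(\frac{\delta^2}2\Big(\frac{\norm{Z_y}^2}{1+\delta}-T\Big)\Big).
\]
The second inequality uses $\delta^2\Sigma_y\preceq\delta I$ and $\det(I+\delta^2\Sigma_y)\le e^{\delta^2T}$. Let $X$ be the positive part of $\max_{y\in Y}\norm{Z_y}^2/(1+\delta)-T$. Then $\E e^{\delta^2X/2}\le1+|Y|$, and Jensen's inequality gives $\E X\le2\delta^{-2}\ln(1+|Y|)$. Finally, $(1+\delta)/(1-2\delta)\le(1+3\delta)^2$, so
\[
\max_{y\in Y}\norm{Z_y}\le\sqrt{(1+\delta)(T+X)}\le(1+3\delta)\gamma\sqrt{V(k,d')}+C\big(1+\sqrt{|W'|}+\sqrt X\big).
\]
The last term has expectation at most $C\delta^{-1}n^{1/4}\ln^{3/2}n$.
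\end{proof}

The error term depends on $n$, so we first shrink $P$. The next lemma is the bound of~\cite{PT20}. We include a proof because Schoenberg kernels need not meet the Lipschitz and decay conditions used there.

\begin{lemma}\label{lem:coarse}
For any finite $P\subset\R^d$ and $0<\eta\le1/2$, one can sample in polynomial time a subset $P'$ with $|P'|\le C\min\{\eta^{-2},\eta^{-1}\sqrt{d\ln(1/\eta)}\}$ and $\E\norm{\kde_P-\kde_{P'}}_\infty\le2\eta$.
\end{lemma}

\begin{proof}
By the kernel mean bound, uniform sampling leaves $n\le\lceil\eta^{-2}\rceil$ points at expected error at most $\eta$. Let $k=\lceil C\eta^{-1}\sqrt{d\ln(1/\eta)}\rceil$, and stop if $n\le k$. Otherwise take $U=\R^d$, so that $K_0=K$. Keep the points colored $+1$ by $\GS((I+\Gamma_0)/2,(2k/n-1)\one)$, and adjust their number to $k$. By \eqref{eq:max}, \eqref{eq:gs} and Lemmas~\ref{lem:dom} and~\ref{lem:net}, the expected error of this step, including the adjustment, is $O(\sqrt{d\ln n}/k)$. This is at most $\eta$ if $C$ is large enough.
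\end{proof}

\begin{theorem}\label{thm:upper}
There are absolute constants $c,C>0$ with the following property. Let $K$ be a Schoenberg kernel, let $0<\eps<1/e$, and put
\[
\bar d=\min\{d,\eps^{-2}\},\qquad\delta=\Big(\frac{\ln^7(1/\eps)}{\eps\,\bar d^{\,3/2}}\Big)^{1/10}.
\]
If $\delta\le c\gamma^2$, then every finite $P\subset\R^d$ has an $\eps$-kernel coreset of size at most $(1+C\delta/\gamma^2)\,N(\eps,d)$. A polynomial-time algorithm finds one with probability at least $9/10$.
\end{theorem}

\begin{proof}
The definitions give $\delta\ge\eps$ and $N=N(\eps,d)\ge\gamma^2\sqrt{\bar d}/(2\eps)$. Apply Lemma~\ref{lem:coarse} with $\eta=\delta\eps$. It leaves $n\le C\delta^{-2}\eps^{-1}\sqrt{\bar d\ln(1/\eps)}$ points, and so
\[
n\ln^6n\le C\delta^{-2}\eps^{-1}\bar d^{\,1/2}\ln^7(1/\eps)=C\delta^8\bar d^{\,2}.
\]
Let $k\ge N$ be an integer. If $n\le k$, return the remaining points. Otherwise run Algorithm~\ref{alg} on them; here $n\ge3$, since $N\ge2$ for small $c$. In Theorem~\ref{thm:round} we then have $\E\,\mathcal E\le C\delta\sqrt{\bar d}\le C\delta\eps k/\gamma^2$ and $\gamma\sqrt{V(k,d')}/k\le\eps\sqrt{N/k}$. By Markov's inequality, with probability at least $9/10$ the total error is at most $\eps(\sqrt{N/k}+\alpha)$, where $\alpha=C\delta/\gamma^2$. For small $c$ we have $\alpha\le1/2$, and $k=\lceil N/(1-\alpha)^2\rceil$ makes the error at most $\eps$. The ceiling is absorbed because $\delta N/\gamma^2\ge1/2$.
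\end{proof}

If $d\ge\eps^{-2/3}\ln^5(1/\eps)$ and $\eps$ is small, then $\delta\le\ln^{-1/20}(1/\eps)$. This proves the upper bound in Theorem~\ref{thm:main}. For $d\ge\gamma^2/\eps^2$, the relative error is $O_\gamma(\eps^{1/5}\ln^{7/10}(1/\eps))$.

\section{Kernel Coresets without Positive Definiteness}\label{sec:nonpd}

Call a radial kernel \emph{regular} if $g(s)=\varphi(e^{-s})$ for some $\varphi\in C^1[0,1]$ with $\varphi(0)=0$. Every compactly supported $g\in C^1[0,\infty)$ gives a regular kernel, and no such kernel is positive definite in all dimensions. An example is the biweight kernel $g(s)=\max\{0,1-s\}^2$, with $\gamma=1/2$.

\begin{theorem}\label{thm:nonpd}
For every regular kernel, $\sup_d\size_K(\eps,d)\le(1+o(1))\gamma^2/\eps^2$ as $\eps\to0$.
\end{theorem}

\begin{proof}
If $f$ is $\eta$-Lipschitz on $[0,1]$ with $f(0)=0$, and $\xi\in\R^P$ is subgaussian, then
\begin{equation}\label{eq:contr}
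\E\sup_x\Big|\sum_{p\in P}\xi_pf(e^{-\norm{x-p}^2})\Big|\le C\eta\sqrt{|P|}.
\end{equation}
Indeed, the sum tends to $0$ at infinity, so dropping the absolute value costs a factor $2$. Talagrand's comparison inequality~\cite[Section~8.6]{Ver18} replaces $\xi$ by a standard Gaussian vector at the cost of an absolute constant. The Sudakov--Fernique inequality~\cite[Section~7.2]{Ver18} then replaces $f(u)$ by $\eta u$. Cauchy--Schwarz in the feature space of the Gaussian kernel bounds the result by $\eta\sqrt{|P|}$.

Fix a small $\delta>0$. If $|P|>n$, keep each point independently with probability $n/|P|$ and adjust the size to $n$. Symmetrization and \eqref{eq:contr} bound the expected error by $O_\varphi(1/\sqrt n)$. So at the cost of error $\delta\eps$ we may assume that $n=|P|=O_\varphi((\delta\eps)^{-2})$.

Choose a polynomial $\pi$ with $\pi(0)=0$ and $|\pi'-\varphi'|\le\delta^3$ on $[0,1]$. Then $\pi(e^{-s})=B\int e^{-ts}d\nu(t)$, where $\nu$ is a signed measure, $|\nu|$ is a probability measure, and $B$ depends only on $\varphi$ and $\delta$. The steepness of $\pi(e^{-s})$ is at most $\gamma+\delta$. For $k<n$, run Algorithm~\ref{alg} for the Schoenberg kernel of $|\nu|$, but with $d'=n$ and with $\Gamma^{\mathrm b}$ in step $0$ as well.

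In the analysis, define $K_0,\kappa,K_1,R,A_x$ by integrating against $\nu$, and keep the matrices $\Gamma_0,\Gamma_1$ of $|\nu|$. Passing from $|\nu|$ to $\nu$ changes the signs of some components of the query's feature vector, which preserves its norm. So the inequalities of Lemma~\ref{lem:dom} persist, with the steepness of the kernel of $|\nu|$, and this is at most $1$. The proofs of Lemmas~\ref{lem:net} and~\ref{lem:rem} use only that $|\nu|$ has mass $1$. The columns of $A_x$ now have norm at most $(\gamma+\delta)/B$. Since every step uses $\Gamma^{\mathrm b}$, this column bound alone gives \eqref{eq:trace}, with $(\gamma+\delta)/B$ in place of $\gamma$. The rest of the proof of Theorem~\ref{thm:round} is unchanged.

We bound the contribution of $\varphi-\pi$ by applying \eqref{eq:contr} to $\sqrt\delta\,\xi$. As $V(k,n)\le k$, we obtain
\[
k\,\E\norm{\kde_P-\kde_Q}_\infty\le(1+3\delta)(\gamma+\delta)\sqrt k+C\delta^{5/2}\sqrt n+O_{\varphi,\delta}(n^{1/4}\ln^{3/2}n).
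\]
The second term is $O_\varphi(\delta/\eps)$ and the third is $o(1/\eps)$. Hence $k=(1+O_\varphi(\delta))\gamma^2/\eps^2$ points suffice for all small $\eps$. Now let $\delta\to0$.
\end{proof}

\section{Lower Bound for Kernel Coresets}\label{sec:LB}

We use a regular simplex, as in~\cite{PT18}. The exact constant comes from the choice of its scale and from comparing two opposite queries.

\paragraph{Construction.}
For both classes of kernels, $s|g'(s)|$ is continuous and tends to $0$ at $0$ and at $\infty$. Let $s_0$ be a point where it equals $\gamma$. Put $b=\sqrt{s_0/2}$ and $p_i=be_i$ for $i=1,\dots,d$. For a unit vector $\theta$, the queries $\pm b\theta$ satisfy $\norm{\pm b\theta-p_i}^2=s_0(1\mp\theta_i)$.

\begin{lemma}\label{lem:simplex}
Let $K$ be a Schoenberg kernel and $F(x)=c_0K(x,0)+\sum_{i=1}^dc_iK(x,p_i)$. Then $\norm F_\infty\ge\gamma\norm c$, where $c=(c_1,\dots,c_d)$.
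\end{lemma}

\begin{proof}
Assume $c\ne0$ and take $\theta=c/\norm c$. Since $c_i$ and $\theta_i$ have the same sign and $|\sinh u|\ge|u|$,
\[
\frac{F(b\theta)-F(-b\theta)}2=\sum_{i=1}^dc_i\int e^{-ts_0}\sinh(ts_0\theta_i)\,d\nu(t)\ge h(s_0)\sum_{i=1}^dc_i\theta_i=\gamma\norm c .\qedhere
\]
\end{proof}

\paragraph{Analysis.}
The lemma reduces the lower bound to approximating a probability vector in Euclidean norm.

\begin{theorem}\label{thm:lower}
For every Schoenberg kernel and all $\eps>0$ and $d\ge1$, we have $\size_K(\eps,d)\ge N(\eps,d)$. For every regular kernel, $\sup_d\size_K(\eps,d)\ge(1-o(1))\gamma^2/\eps^2$ as $\eps\to0$.
\end{theorem}

\begin{proof}
Let $k<N(\eps,d)$ be a positive integer, so that $\gamma\sqrt{V(k,d)}/k>\eps$. We apply Lemma~\ref{lem:simplex} to $F=\kde_Q-\kde_P$, where $|Q|\le k$.

If $k\le d/2$, take $P=\{p_1,\dots,p_d\}$. Then $\norm c^2=1/|Q|-1/d\ge V(k,d)/k^2$. If $k>d/2$, add $2k-d$ copies of the origin. Each $c_i$ is then $-1/(2k)$ or $1/|Q|-1/(2k)$, so $\norm c^2\ge d/(4k^2)=V(k,d)/k^2$. In both cases the error exceeds $\eps$. Since the inequality is strict and $K$ is uniformly continuous, the copies of the origin can be replaced by distinct points close to it.

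For a regular kernel take $d=k^2+1$ and $P=\{p_1,\dots,p_{k^2}\}$. Given $Q$ with $|Q|\le k$, let $\theta_i=k^{-1/2}$ for $p_i\in Q$ and $\theta_i=0$ for $p_i\in P\setminus Q$. Choose $\theta_d$ so that $\norm\theta=1$. Then
\[
\frac{|F(b\theta)-F(-b\theta)|}2=\Big(1-\frac{|Q|}{k^2}\Big)\frac{|g(s_0-s_0/\sqrt k)-g(s_0+s_0/\sqrt k)|}2=\frac{\gamma+o(1)}{\sqrt k}
\]
as $k\to\infty$, uniformly in $Q$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}, and shows that Theorem~\ref{thm:nonpd} is tight. The argument extends to \emph{weighted} coresets, in which the points of $Q\subset P$ carry nonnegative weights summing to $1$.

\begin{corollary}
For a Schoenberg kernel, weighted $\eps$-kernel coresets need at least $N(\eps,d)$ points in the worst case if $d\ge\gamma^2/\eps^2$. They need at least $(1-o(1))N(\eps,d)$ points if $d\to\infty$ and $d\eps^2\to0$.
\end{corollary}

\begin{proof}
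For a weight vector $w$ supported on at most $k$ of the $p_i$, we have $\norm c^2=\norm w^2-1/d\ge1/k-1/d$. This proves the first claim.

For the second, let $\ell$ be the largest integer below $\gamma/(\eps(\sqrt d+1))$, and choose $\eps'>\eps$ with $\ell<\gamma/(\eps'(\sqrt d+1))$. Let $P$ consist of $\ell$ translates of the simplex. If they are far enough apart, then total error at most $\eps$ implies that the contribution of each translate to the error is at most $\eps'$ everywhere. Suppose $|Q|\le\ell d/2$. In some translate, at least $d/2$ of the coefficients $c_i=1/(\ell d)-w_i$ equal $1/(\ell d)$. Let $y$ be the vector with entry $1$ at these indices and $-1$ elsewhere.

We have $g(b^2)=\int e^{-ts_0/2}d\nu\ge\int ts_0e^{-ts_0}d\nu=\gamma$. So the query at the translated origin gives $|\sum_ic_i|\le\eps'/\gamma$. By Lemma~\ref{lem:simplex},
\[
\sqrt d\,\eps'/\gamma\ge\sqrt d\,\norm c\ge\langle c,y\rangle\ge1/\ell-\eps'/\gamma,
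\]
which contradicts the choice of $\eps'$. Hence $|Q|>\ell d/2=(1-o(1))\gamma\sqrt d/(2\eps)$.
\end{proof}

Our bounds also determine the kernel discrepancy
\[
\disc(n,\mathcal K_d)=\sup_{P\subset\R^d,\ |P|=n}\ \min_{\chi\in\{-1,1\}^P}\ \sup_{x\in\R^d}\Big|\sum_{p\in P}\chi_pK(x,p)\Big| .
\]

\begin{corollary}
For a Schoenberg kernel, if $n\to\infty$ and $n\ln^6n=o(d^2)$, then
\[
\disc(n,\mathcal K_d)=(\gamma+o(1))\sqrt{\min\{n,d\}} .
\]
\end{corollary}

\begin{proof}
For the lower bound, apply Lemma~\ref{lem:simplex} to $\min\{n,d\}$ of the points $p_i$, with all other points tending to the origin. For the upper bound we may assume that $n$ is even, at an additive cost of $1$. Apply Theorem~\ref{thm:round} with $k=n/2$ and with $\delta\to0$ slowly enough. Color $Q$ by $+1$ and the other points by $-1$. The discrepancy of this coloring is $2k\norm{\kde_P-\kde_Q}_\infty$, and $2\sqrt{V(k,d')}=\sqrt{\min\{n,d\}}$.
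\end{proof}

\end{document}
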